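# A Sharp Iteration Bound for Sequential Minimal Optimization of Support Vector Machines with Structured Output Spaces

Claude

*Autonomous unpublished manuscript*

Research report, January 2027

## Abstract

Franc and Hlaváč proposed a solver for the dual quadratic programming (QP) task of structural support vector machines (SVM). It cycles over the $m$ training examples and changes two of the $n$ dual variables at a time. Their bound on the number of updates needed to reach duality gap $\varepsilon$ is proportional to $n/\varepsilon^2$ and to the initial error. Let $K=C^2R^2/\varepsilon$, where $C$ is the regularization constant and $R$ is the diameter of the data. We prove that the unmodified solver stops after $O(m\sqrt{K(K+n)}+n\ln(n/m))$ updates from any starting point. For every $m\ge3$, every size of the output space and all sufficiently large $K$, this is the exact worst-case order. The analysis also shows that skipping nearly optimal examples removes, up to a logarithm, the factor $m$ by which a cyclic order can slow down exact line search. Finally, if the example too is selected by maximal improvement, then $O(K+m\ln(2+K))$ updates suffice from a vertex, whatever the size of the output space. For $m\ln(2m)\le K\le n$, this is optimal among all methods that change two variables at a time.

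## 1 Introduction

Structural SVMs [18] are learned by solving a QP task whose dual has one block of $N$ variables for each of $m$ examples. Here $N$ is the size of the output space, so there are $n=mN$ variables. Franc and Hlaváč [6] solve this task by a variant of sequential minimal optimization (SMO) [15]. Their solver visits the blocks cyclically and skips those whose share of the duality gap is small. In each remaining block it updates two variables, selected for a large improvement. With $K=C^2R^2/\varepsilon$ and initial dual error $h(\boldsymbol\alpha^{(0)})$, their Theorem 3.1 bounds the number of updates by

$$2(n-m)K\,h(\boldsymbol\alpha^{(0)})/\varepsilon .$$

The later solver FASOLE [5] uses the same kind of selection, and its stated guarantee is also of order $1/\varepsilon^2$.

Better dependence on $\varepsilon$ is known for related methods. Rates for rate certifying working sets [13] and for greedy two-variable updates with bound constraints [1, 16] carry a factor that grows with the number of variables. Pairwise Frank–Wolfe methods are hard to analyze because an update cut short by a constraint may improve the objective very little [11, 14]. Known remedies alter the method, by adding steps that change many variables [19] or by using dyadic step sizes [7, 8].

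The batch Frank–Wolfe method needs $O(K)$ passes over the examples. Its randomized block version needs $O(K)$ block updates in expectation, plus a start-up term [12]. Each of these updates rescales a whole block. Beck, Pauwels and Sabach [2] proved an $O(1/\varepsilon)$ bound for the cyclic block version. Sun and Ye [17] showed that a cyclic order with exact line search can be much slower than a random one. Linear rates with constants depending on the particular task are also known for cyclic coordinate descent on SVM duals; see [9].

This report determines how the number of updates of the solver of [6] depends jointly on $m$, $n$ and $\varepsilon$. Let $\Lambda=\sqrt{K(K+n-m)}$. Theorem 3.1 replaces the product $(n-m)K$ above by the sum $n-m+K$. It also gives the bound $12m\Lambda+16n\ln N$, which does not depend on the starting point. Theorem 4.1 provides a matching lower bound. For large $K$ the solver makes $O(K\ln(2m))$ passes, whereas without skipping it can need order $mK$ passes. Theorem 3.2 treats greedy selection of the block. This variant attains the $O(K)$ leading term of the randomized method [12] deterministically, with two-variable updates and with no dependence on $n$.

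### Used notation

Vectors are written in bold and $\|\cdot\|$ is the Euclidean norm. The symbol $[\![A]\!]$ is the indicator of a statement $A$. The superscript $(t)$ marks the state after $t$ updates. All constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 2 Structural SVMs and their QP solver

We first state the task and the solver. Let the indices $1,\dots,n$ be split into blocks $\mathcal I_1,\dots,\mathcal I_m$ of size $N\ge2$. We are given numbers $b_i$, vectors $\boldsymbol z_i$ and a constant $C>0$. In learning, $b_i$ is a loss and $\boldsymbol z_i$ is a possibly rescaled difference of feature vectors. We allow arbitrary values. With $\mu=C/m$, the dual task is to maximize

$$Q(\boldsymbol\alpha)=\langle\boldsymbol b,\boldsymbol\alpha\rangle-\tfrac12\|\boldsymbol w\|^2,\qquad \boldsymbol w=\boldsymbol w(\boldsymbol\alpha)=\sum_i\alpha_i\boldsymbol z_i, \tag{1}$$

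over the set $\mathcal A$ of non-negative vectors whose entries sum to $\mu$ in each block. A vertex of $\mathcal A$ has one non-zero entry per block. Let $R>0$ bound $\|\boldsymbol z_i-\boldsymbol z_j\|$ whenever $i$ and $j$ lie in the same block.

Write $g_i=b_i-\langle\boldsymbol z_i,\boldsymbol w\rangle$ and define

$$d_i=\max_{j\in\mathcal I_k}g_j-g_i\quad(i\in\mathcal I_k),\qquad G_k=\sum_{i\in\mathcal I_k}\alpha_id_i,\qquad G=\sum_{k=1}^mG_k. \tag{2}$$

The number $G$ is the duality gap of [6, Eq. (20)]. The dual error is $h(\boldsymbol\alpha)=\max_{\mathcal A}Q-Q(\boldsymbol\alpha)$. For $\boldsymbol\alpha,\boldsymbol\beta\in\mathcal A$, concavity and the equality constraints give

$$Q(\boldsymbol\beta)-Q(\boldsymbol\alpha)\le\sum_i(\alpha_i-\beta_i)\,d_i(\boldsymbol\alpha). \tag{3}$$

In particular, $h\le G$. Each $d_i$ is a maximum of $R$-Lipschitz functions of $\boldsymbol w$, and the contribution of a block to $\boldsymbol w$ ranges over a set of diameter at most $\mu R$. Hence

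$$|d_i(\boldsymbol\alpha)-d_i(\boldsymbol\beta)|\le R\,\|\boldsymbol w(\boldsymbol\alpha)-\boldsymbol w(\boldsymbol\beta)\|\le CR^2. \tag{4}$$

An *update* of block $k$ first selects $u\in\mathcal I_k$ with $d_u=0$. It then moves an amount $\tau\in[0,\alpha_v]$ from $\alpha_v$ to $\alpha_u$. The index $v\in\mathcal I_k$ and the amount $\tau$ maximize the improvement

$$\tau d_v-\tfrac12\tau^2\|\boldsymbol z_u-\boldsymbol z_v\|^2. \tag{5}$$

This is the rule of [6, Eqs. (26)–(28)]. Ties may be broken arbitrarily.

**Algorithm 1: QP solver of Franc and Hlaváč**

1. Start from any $\boldsymbol\alpha^{(0)}\in\mathcal A$.
2. Visit the blocks $k=1,\dots,m$ in turn. Update block $k$ if the current iterate satisfies
$$G_k>\varepsilon/m. \tag{6}$$
3. Stop if $G\le\varepsilon$. Otherwise repeat Step 2.

One execution of Step 2 is a *pass*. The iterations counted in [6] are the updates. Our bounds use the parameters

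$$K=\frac{C^2R^2}{\varepsilon},\qquad M=K+n-m,\qquad \Lambda=\sqrt{KM}. \tag{7}$$

We call an update *full* if $\tau=\alpha_v$ and *partial* otherwise. The proof in [6] assumes that every full update reduces the number of non-zero variables. This fails when $\alpha_u=0$ before the update, and we do not rely on that proof.

## 3 Proposed analysis

We bound the improvement of one update and then the improvement of one pass. The second estimate is useful far from the optimum, and the first is useful near it.

### 3.1 Improvement of an update

Suppose that updating block $k$ would improve $Q$ by at most $\Delta>0$. By (5), every $i\in\mathcal I_k$ satisfies

$$\tau d_i\le\Delta+\tfrac12\tau^2R^2\qquad\text{for }0\le\tau\le\alpha_i. \tag{8}$$

Take any $\theta>0$ and substitute $\tau=\min(\alpha_i,\theta)$. In both cases we obtain

$$\alpha_id_i\le\Delta\,[\![0<\alpha_i<\theta]\!]+\alpha_i\Big(\frac\Delta\theta+\frac{\theta R^2}2\Big). \tag{9}$$

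Let $s$ be the number of indices of the block with $\alpha_id_i>0$, so that $s\le N-1$. Summing (9) over them with $\theta=\sqrt{2\Delta}/R$ gives

$$G_k\le s\Delta+\mu R\sqrt{2\Delta}. \tag{10}$$

Now let $\Delta>0$ be the actual improvement of an update. The optimal amount satisfies $d_v\ge\tau\|\boldsymbol z_u-\boldsymbol z_v\|^2$, with equality for a partial update. Thus $\Delta\ge\frac12\tau^2\|\boldsymbol z_u-\boldsymbol z_v\|^2$, again with equality for a partial update. It follows that

$$\|\boldsymbol w^{(t+1)}-\boldsymbol w^{(t)}\|\le\sqrt{2\Delta}\qquad\text{for every update}, \tag{11}$$

$$\Delta<\tfrac12\alpha_v^2R^2\qquad\text{for every partial update}. \tag{12}$$

For an update of Algorithm 1, (6) and (10) give

$$\varepsilon<(n-m)\Delta+\sqrt{2K\varepsilon\Delta}\le(n-m)\Delta+\frac\varepsilon2+K\Delta .$$

Therefore every update, full or partial, has

$$\Delta>\frac{\varepsilon}{2M}. \tag{13}$$

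### 3.2 Improvement of a pass

We compare the gaps at the start of a pass with the gaps seen during it, as in [2]. Let the pass start at $\boldsymbol\alpha$. Let $\Delta_k$ be the improvement made in block $k$, with $\Delta_k=0$ if the block is skipped, and put $D=\sum_k\Delta_k$.

Let $\boldsymbol\alpha'$ be the iterate when block $k$ is reached. The block has not yet changed, so (4) and (11) give

$$G_k(\boldsymbol\alpha)\le G_k(\boldsymbol\alpha')+\mu R\sum_{l<k}\sqrt{2\Delta_l}.$$

Either (6) fails or (10) applies with $\Delta=\Delta_k$. In both cases $G_k(\boldsymbol\alpha')\le\varepsilon/m+N\Delta_k+\mu R\sqrt{2\Delta_k}$. Summation over $k$ yields

$$h(\boldsymbol\alpha)\le\varepsilon+ND+CR\sum_k\sqrt{2\Delta_k}. \tag{14}$$

The last sum is at most $\sqrt{2mD}$ by the Cauchy–Schwarz inequality. Skipping provides a second bound. Each $\Delta_k$ is zero or satisfies (13), so $\sqrt{2\Delta_k}\le2\Delta_k\sqrt{M/\varepsilon}$. Hence

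$$h(\boldsymbol\alpha)-\varepsilon\le ND+\min\big\{\sqrt{2mK\varepsilon D},\ 2\Lambda D\big\}. \tag{15}$$

### 3.3 Convergence of the QP solver

**Theorem 3.1** *For every $\varepsilon>0$ and every $\boldsymbol\alpha^{(0)}\in\mathcal A$, Algorithm 1 stops after at most*

$$t_{max}=\min\Big\{\frac{2(K+n-m)\,h(\boldsymbol\alpha^{(0)})}{\varepsilon},\ \ 12m\sqrt{K(K+n-m)}+16\,n\ln N\Big\} \tag{16}$$

*updates. The number of passes is $O(\Lambda\ln(2m)+n+N\ln N)$.*

PROOF: A pass without an update ends with $G\le\varepsilon$. Termination and the first bound in (16) therefore follow from (13). For the second bound we split the run into three parts. If the algorithm stops early, the later parts are empty.

*The first $N$ passes.* Put $\underline d_i=\min_{\boldsymbol\beta\in\mathcal A}d_i(\boldsymbol\beta)$ and $\phi_k=\sum_{i\in\mathcal I_k}\alpha_i\underline d_i$. By (4),

$$\phi_k\le G_k\le\phi_k+\mu CR^2 .$$

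Mass is moved only to indices with $\underline d_u=0$, so $\phi_k$ never increases.

Consider an update with improvement greater than $\mu CR^2$. It is full by (12). It has $d_v>CR^2$ by (5), and hence $\underline d_v>0$ by (4). The variable $\alpha_v$ thus becomes zero and stays zero. A block can undergo at most $N-1$ such updates.

Consequently, at one of its first $N$ visits, block $k$ is skipped or improves $Q$ by at most $\mu CR^2$. At that visit, (6) or (10) gives $G_k\le\varepsilon/m+(N+1)\mu CR^2$. By the monotonicity of $\phi_k$, the error $h'$ after $N$ passes satisfies

$$h'\le\varepsilon+(N+2)C^2R^2\le\varepsilon(1+2NK).$$

*Passes with a large error.* Put $\bar h=2\varepsilon\max\{1,mK/\Lambda\}$. Consider a pass which starts with error $h$ and ends with error $h-D\ge\bar h$. By (15),

$$\frac h2\le ND+\sqrt{2mK\varepsilon D}\le ND+\frac h4+\frac{2mK\varepsilon D}{h}.$$

Rearranging gives

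$$1\le D\Big(\frac{4N}h+\frac{8mK\varepsilon}{h^2}\Big)\le\int_{h-D}^{h}\Big(\frac{4N}\xi+\frac{8mK\varepsilon}{\xi^2}\Big)\,\mathrm d\xi .$$

We sum this over all such passes after the first $N$. Since $h'/\bar h\le\frac12+N\Lambda/m\le N^2(1+\Lambda/N)$, their number is at most

$$4N\Big(2\ln N+\frac\Lambda N\Big)+\frac{8mK\varepsilon}{\bar h}\le8N\ln N+8\Lambda .$$

Thus the error is at most $\bar h$ after no more than $N+1+8N\ln N+8\Lambda$ passes in total.

*The remaining updates.* By (13) and $K\le\Lambda$, their number is at most

$$\frac{2M\bar h}\varepsilon=4\max\{M,m\Lambda\}\le4(n-m)+4m\Lambda .$$

A pass contains at most $m$ updates. The total is therefore at most $5n+8n\ln N+12m\Lambda$, and (16) follows from $5\le8\ln2$.

It remains to count the passes of the third part. We have $\bar h\le2m\varepsilon$. By the second bound in (15), a pass starting with $h>\varepsilon$ reduces $h-\varepsilon$ by at least the fraction $1/(N+2\Lambda)$. Hence $h\le2\varepsilon$ after $\lceil(N+2\Lambda)\ln(2m)\rceil$ passes. By (13), at most $4M$ updates follow, and so at most $4M+1$ passes. Since $M\le\Lambda+n$ and $N\ln(2m)\le n$, the theorem is proved. ∎

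### 3.4 Selecting the block by maximal improvement

The factor $m$ in (16) can be avoided by halving the tolerance, a standard device used for example in [3]. Suppose $G(\boldsymbol\alpha^{(0)})\le2^L\varepsilon$ for a positive integer $L$. Run Algorithm 1 with precisions $2^{L-1}\varepsilon,\dots,2\varepsilon,\varepsilon$, each time from the previous output. The first bound in (16) gives at most $8K+4(n-m)L$ updates in total.

This still depends on $n$, which can be exponentially large for structured outputs. The following variant removes that dependence.

**Algorithm 2: QP solver with greedy selection of the block**

1. Start from any vertex $\boldsymbol\alpha^{(0)}$ of $\mathcal A$.
2. While $G>\varepsilon$, compute the update of every block and perform the one with the largest improvement.

With a stored Gram matrix and a maintained gradient, an iteration costs $O(n)$ operations, as in [6]. Without them, it needs a maximization over the output space for every example.

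The difficulty is the term $s\Delta$ in (10), because each update may create a new non-zero variable. We control it by applying (3) with a later iterate in the role of $\boldsymbol\beta$. This shows that the number of non-zero variables grows slowly while the improvements stay nearly constant.

**Theorem 3.2** *For every $\varepsilon>0$ and every $N\ge2$, Algorithm 2 stops after at most*

$$m+4m\ln(1+2K)+1750K$$

*updates.*

PROOF: Let $\Delta^{(t)}$ be the improvement of the update made at $\boldsymbol\alpha^{(t)}$. If $\Delta^{(t)}\le\delta$, then (8)–(10) hold with $\Delta=\delta$ in all blocks. Hence

$$G(\boldsymbol\alpha^{(t)})\le s\delta+CR\sqrt{2\delta}, \tag{17}$$

where $s\le n-m$ counts the indices with $\alpha_id_i>0$. This implies (13) as before, so the number $T$ of updates is finite. Define

$$\delta_j=0.81^j\,\frac{\mu^2R^2}2,\qquad B_j=CR\sqrt{2/\delta_j}=\frac{2m}{0.9^j},\qquad j\ge0 .$$

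Note that $\sum_{i=0}^jB_i\le10B_j$. Let $t_j$ be the first $t$ such that $t=T$ or $\Delta^{(t)}\le\delta_j$. Let $J$ be the first $j$ with $t_j=T$. Denote by $s_j$ and $h_j$ the number of non-zero entries and the error of $\boldsymbol\alpha^{(t_j)}$.

*Updates before $t_0$.* They are full by (12). All iterates up to $t_0$ are therefore vertices, and $s_0=m$. For $t<t_0$, inequality (8) with $\tau=\mu$ gives

$$G\le m(\Delta^{(t)}+\delta_0)\le2m\Delta^{(t)}.$$

If $t_0>m$, some block is updated for the second time at a time $t'\le m$. Its non-zero variable had $d_i=0$ at an earlier iterate. By (4), $\Delta^{(t')}\le\mu CR^2$, and so $h(\boldsymbol\alpha^{(t')})\le2K\varepsilon$.

For $t'\le t<t_0$ we have $h+\varepsilon\le2G\le4m\Delta^{(t)}$. Each of these updates reduces $h+\varepsilon$ by at least the fraction $1/(4m)$, while $h+\varepsilon$ never drops below $\varepsilon$. In all cases, then,

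$$t_0\le m+4m\ln(1+2K).$$

*Growth of the number of non-zero variables.* Fix $1\le j\le J$. Put $W=t_j-t_{j-1}$, $\theta=\sqrt{2\delta_j}/R$ and

$$\mathcal S=\big\{i \,\big|\, \alpha_i^{(t_j)}<\alpha_i^{(t_{j-1})}<\theta\big\}.$$

Apply (3) with $\boldsymbol\alpha=\boldsymbol\alpha^{(t_{j-1})}$ and $\boldsymbol\beta=\boldsymbol\alpha^{(t_j)}$. Only indices with $\beta_i<\alpha_i$ can contribute positively, each at most $\alpha_id_i$. We bound these terms by (9) with $\Delta=\delta_{j-1}$. Each of the $W$ updates improves $Q$ by more than $\delta_j$, so

$$W\delta_j\le h_{j-1}-h_j\le\delta_{j-1}|\mathcal S|+\tfrac12(\delta_{j-1}+\delta_j)B_j\le\delta_{j-1}\big(|\mathcal S|+B_j\big). \tag{18}$$

Assign each $i\in\mathcal S$ to the first of these $W$ updates that changes $\alpha_i$. Just before that update, $0<\alpha_i<\theta$. If $i=u$, the receiving variable is already non-zero. If $i=v$, the update is full by (12).

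An update changes the number of non-zero variables by exactly

$$1-[\![\alpha_u>0]\!]-[\![\text{the update is full}]\!].$$

Therefore $s_j-s_{j-1}\le W-|\mathcal S|$. Together with (18), this gives

$$s_j-s_{j-1}\le0.19\,(t_j-t_{j-1})+B_j. \tag{19}$$

*Induction.* We claim that

$$t_j-t_0\le41B_j\quad(0\le j\le J),\qquad G(\boldsymbol\alpha^{(t_j)})\le19\,\delta_jB_j\quad(0\le j<J). \tag{20}$$

The first inequality is trivial for $j=0$. Suppose it holds for some $j<J$. Summing (19) and using $s_0\le B_0$ gives $s_j\le(0.19\cdot41+10)B_j\le18B_j$. By (17), $G(\boldsymbol\alpha^{(t_j)})\le\delta_j(s_j+B_j)$, which proves the second inequality for $j$.

Next let $1\le j\le J$, and suppose the second inequality holds for all smaller indices. By (17), $h_0\le\delta_0(m+B_0)=1.5\,\delta_0B_0$. The first inequality in (18) and summation by parts give

$$t_j-t_0\le\sum_{i=1}^j\frac{h_{i-1}-h_i}{\delta_i}\le\frac{h_0}{\delta_1}+\frac{19}{81}\sum_{i=1}^{j-1}\frac{h_i}{\delta_i}\le4.5\sum_{i=0}^{j-1}B_i\le40.5\,B_j .$$

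This proves (20).

If $J=0$, then $T=t_0$. Otherwise the algorithm has not stopped at $t_{J-1}$, so

$$\varepsilon<19\,\delta_{J-1}B_{J-1}=38\,C^2R^2/B_{J-1}.$$

Hence $B_J<38K/0.9$ and $T-t_0\le41B_J<1750K$. ∎

## 4 Worst-case examples

Section 4.1 shows that Theorem 3.1 is sharp over tasks of the form (1). Section 4.2 uses the same example to measure the effect of skipping. Section 4.3 compares Theorem 3.2 with the limit for all two-variable methods.

### 4.1 Lower bound for the QP solver

We use the matrix with equal off-diagonal entries that Sun and Ye [17] used for unconstrained cyclic coordinate descent. The additional work here is to handle the skipped visits and to obtain the dependence on $N$.

**Theorem 4.1** *Let $m\ge3$, $N\ge2$ and $K>0$ satisfy $\Lambda\ge10^5m^2$. There is a task with these parameters, and a starting point, for which Algorithm 1 makes at least $10^{-6}\Lambda$ passes and $10^{-8}m\Lambda$ updates. There is also one for which it makes $n-m$ updates.*

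PROOF: For the last claim, take all $\boldsymbol z_i=0$ and start from the uniform vector. In each block let one $b_i$ be zero and let the others equal $-2N\varepsilon/C$. Each of the latter variables contributes $2\varepsilon/m$ to the gap until it is emptied. Thus all blocks are updated in each of $N-1$ passes.

*The task.* For the main claim, take $C=m$, $R=2$ and $\varepsilon=4m^2/K$, so that $\mu=1$. Put

$$\varepsilon'=\min\{\varepsilon,\ 8m^2/\Lambda\},\qquad\kappa=64\,\varepsilon'\le\tfrac12 .$$

For orthonormal vectors $\boldsymbol e_0,\dots,\boldsymbol e_m$, define the unit vectors $\boldsymbol a_k=\sqrt{1-\kappa}\,\boldsymbol e_0+\sqrt\kappa\,\boldsymbol e_k$. Block $k$ has two *main* variables, with $b_i=0$ and $\boldsymbol z_i=\pm\boldsymbol a_k$. The other $N-2$ are *padding* variables, with $\boldsymbol z_i=0$.

If $\varepsilon'=\varepsilon$, the padding variables have $b_i=-1$ and start at zero.

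Otherwise $\Lambda>2K$. This implies $n-m>3K$ and $\Lambda^2<\frac43K(n-m)<(n-m)^2$. Since $\Lambda>m$, we get $N\ge3$. Thus $\Lambda^2<\frac83Km(N-2)$, which is equivalent to

$$\frac{\varepsilon}{m(N-2)}<\frac{\varepsilon'^2}{6m^2}. \tag{21}$$

In this case the padding variables have $b_i=1-\varepsilon/\varepsilon'<0$ and start at $\varepsilon'/(m(N-2))$.

The main variables carry the rest of the mass. Let $x_k$ be their difference, so that $\boldsymbol w=\sum_kx_k\boldsymbol a_k$. Start with $x_k=\frac12\sin(2\pi k/m)$. Define

$$y=-\frac{1-\kappa}\kappa\sum_kx_k,\qquad r_k=\langle\boldsymbol a_k,\boldsymbol w\rangle=\kappa(x_k-y).$$

Initially $y=0$ and $\|\boldsymbol w\|^2=\kappa m/8$.

*The updates.* We show by induction that the padding never changes and that $|x_k|,|y|\le\frac12$. The largest $g_i$ in block $k$ is $|r_k|$, and only main variables attain it. While the padding is unchanged, the identity $\sum_kx_kr_k=\|\boldsymbol w\|^2$ and (2) give

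$$G_k=|r_k|+x_kr_k+\frac{\varepsilon-\varepsilon'}m,\qquad G\ge\|\boldsymbol w\|^2+\varepsilon-\varepsilon'. \tag{22}$$

An updated block therefore has $|r_k|>2\varepsilon'/(3m)$. A skipped block has $|r_k|\le\eta$, where $\eta=2\varepsilon'/m=\kappa/(32m)$.

Unconstrained optimization of the main pair subtracts $r_k$ from $x_k$. It replaces both $x_k$ and $y$ by $(1-\kappa)x_k+\kappa y$. This value lies in $[-\frac12,\frac12]$, and it is feasible because the padding has mass below $\frac12$. The improvement is $r_k^2/2>2\varepsilon'^2/(9m^2)$.

Since $|r_k|\le1$, a non-zero padding variable offers an improvement of at most $\varepsilon/(m(N-2))$. By (21), the main pair is selected. This completes the induction.

*A run without skipping.* Consider the run from the same point which optimizes the main pair at every visit. Number the visits $j=1,2,\dots$. Let $X_j$ be the value given to the visited $x_k$, and let $X_{1-m},\dots,X_0$ be the initial values. Let $\bar\rho_j$ be the value of $r_k$ just before visit $j$, and let $\bar{\boldsymbol w}_j$ be the vector after it.

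Before visit $j$ we have $y=X_{j-1}$. With $U_j=X_{j-m}-X_{j-1}$ and $V_j=X_j-X_{j-1}$, it follows for $j\ge1$ that

$$\bar\rho_j=\kappa U_j,\qquad V_j=(1-\kappa)U_j,\qquad U_{j+1}=V_{j+1-m}+\kappa U_j .$$

The numbers $|U_1|$ and $|V_{2-m}|,\dots,|V_0|$ are at most $\pi/m$. By induction, $|V_j|\le\pi/m$ and $|U_j|\le\pi/((1-\kappa)m)$. Thus

$$|\bar\rho_j|\le2\pi\kappa/m. \tag{23}$$

Visit $j$ decreases the squared norm of $\bar{\boldsymbol w}$ by $\bar\rho_j^2\le40\kappa^2/m^2$. With $P=\lfloor m^2/(640\kappa)\rfloor$, we obtain

$$\|\bar{\boldsymbol w}_j\|^2\ge\kappa m/16\qquad\text{for }j\le mP. \tag{24}$$

At the end of a pass $y=x_m$, so

$$\|\bar{\boldsymbol w}\|^2=\kappa\sum_kx_k(x_k-x_m)\le\tfrac12\kappa m\max_k|x_k-x_m|.$$

By (24), the numbers $|V_j|$ sum to at least $1/8$ within each of the first $P$ passes. Since $|\bar\rho_j|\ge\kappa|V_j|$,

$$\sum_{j\le mP}|\bar\rho_j|\ge P\kappa/8. \tag{25}$$

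*Comparison of the two runs.* Define $\rho_j$ and $\boldsymbol w_j$ in the same way for Algorithm 1, ignoring its stopping condition for the moment. Let $\zeta_j=\rho_j$ if visit $j$ is skipped and $\zeta_j=0$ otherwise.

Visit $j$ changes the component of $\boldsymbol w-\bar{\boldsymbol w}$ along the visited $\boldsymbol a_k$ from $\rho_j-\bar\rho_j$ to $\zeta_j$. It leaves the orthogonal component unchanged. Hence

$$\|\boldsymbol w_j-\bar{\boldsymbol w}_j\|^2+\sum_{l\le j}(\rho_l-\bar\rho_l)^2=\sum_{l\le j}\zeta_l^2\le j\eta^2. \tag{26}$$

For $j\le mP$ the right-hand side is below $\kappa m/64$. Then (24) and the triangle inequality give $\|\boldsymbol w_j\|^2\ge\kappa m/64>\varepsilon'$. By (22), Algorithm 1 does not stop during the first $P$ passes.

By (26) and the Cauchy–Schwarz inequality, the skipped visits contribute at most

$$mP\eta+\sum_{j\le mP}|\rho_j-\bar\rho_j|\le2mP\eta=P\kappa/16$$

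to the sum (25). The updates contribute at least $P\kappa/16$, so by (23) there are at least $mP/(32\pi)$ of them.

Finally, $m^2/(640\kappa)\ge\Lambda/327680>1$. Hence $P\ge\Lambda/655360$, which gives both claimed bounds. ∎

Theorems 3.1 and 4.1 show that the worst-case number of updates is

$$\Theta\big(m\sqrt{K(K+n)}\big)\qquad\text{whenever }m\ge3\text{ and }\Lambda\ge\max\{10^5m^2,\ N\ln N\}.$$

Within this range it grows as $1/\sqrt\varepsilon$ for $K\le n$ and as $1/\varepsilon$ for $K\ge n$. If the condition $\Lambda\ge N\ln N$ is dropped, the two bounds still agree up to a factor $O(\ln N)$. The task attaining the lower bound depends on $\varepsilon$.

### 4.2 Comparison to the solver without skipping

Let $N=2$ and remove the test (6). Algorithm 1 then becomes cyclic coordinate ascent, which here coincides with the method of [2] with exact line search.

For $m\ge3$ and $K\ge256m$, take the task above without padding and with $\kappa=32\varepsilon/m$. The derivation of (24) used only $\kappa\le\frac12$, which still holds. It gives $G\ge\|\bar{\boldsymbol w}\|^2\ge2\varepsilon$ during $\lfloor mK/81920\rfloor$ passes.

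With the test, Theorem 3.1 gives $O(K\ln m)$ passes on every task with these parameters. Skipping thus reduces the worst-case number of passes by a factor of order at least $m/\ln m$.

### 4.3 Comparison to arbitrary two-variable methods

The following is the standard sparsity argument [4, 10]. Let $n\ge K$ and $\boldsymbol b=0$, and let the $\boldsymbol z_i$ be mutually orthogonal with norm $R/\sqrt2$. A feasible vector with $s$ non-zero entries has

$$h\ge\frac{C^2R^2}4\Big(\frac1s-\frac1n\Big).$$

So $h\le\varepsilon$ requires $s\ge K/5$. A method that starts at a vertex and changes two variables at a time therefore needs at least $K/5-m$ updates. A linear task in which every block must change requires $m$ updates.

The larger of these two numbers is at least $(K+m)/11$. Since $m\ln(1+2K)\le m\ln m+2K$, Theorem 3.2 is optimal up to a constant factor for $m\ln(2m)\le K\le n$.

## 5 Conclusions

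The solver of Franc and Hlaváč needs $O(m\sqrt{K(K+n)}+n\ln N)$ updates from any starting point, and this order is exact for $m\ge3$ at high precision. Its test for skipping examples protects it from the worst case of cyclic exact line search. Greedy selection of the example gives $O(K+m\ln(2+K))$ updates for any size of the output space.

Our bounds count updates and passes. In the number of maximizations over the output space, the randomized method of [12] retains the better guarantee. We have not optimized the constants. It remains open whether (16) is sharp when $\Lambda$ is much smaller than $m^2$, and whether its factor $\ln N$ is necessary.
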